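# Beating the Square-Root Scaling Law with Multidimensional Spatial Coupling on the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heuristic scaling law for spatially-coupled LDPC chains with $M$ bits per position predicts that belief propagation needs a gap to threshold of order at least $M^{-1/2}$, and that the gap must grow with the chain length. We prove that both limitations can be removed by coupling on a torus of dimension $d\ge2$. We consider $(l,r)$-regular ensembles with fixed $r>l\ge3$ and a Gaussian coupling window of width $\lceil\log M\rceil$, over the binary erasure channel. Up to powers of $\log M$, the bit erasure probability is at most $1/M$ at a distance $M^{-2/3}$ below the Maxwell threshold if $d=2$, and at a distance $1/M$ if $d\ge3$. At the same distance above the threshold, even optimal decoding leaves a constant fraction of the bits erased. With one shortened ball, this holds for every side length $L\ge M^7$. For $L\ge\exp(M^{7d})$ it holds without any termination.

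## I. Introduction

Spatial coupling raises the belief-propagation (BP) threshold of a regular low-density parity-check (LDPC) ensemble to essentially its maximum-a-posteriori (MAP) threshold [1]. This result lets the number $M$ of bits per position tend to infinity in a fixed geometry. A designer works in the opposite order. The parameter $M$ determines how far a parity check reaches and should be small, while the number of positions is made large to dilute the rate loss. How close to the threshold can a code with a given $M$ operate?

For a chain of $L$ positions and the binary erasure channel (BEC), Olmos and Urbanke [2] model the number of degree-one check nodes as an Ornstein-Uhlenbeck process. At a gap $\Delta$ to the threshold, they obtain a block error probability of the form

$$P_B\approx1-\exp(-cL/\mu_0),\qquad \log\mu_0\approx c'M\Delta^2 .\tag{1}$$

Thus $\Delta$ must be at least of order $M^{-1/2}$, and the decoding wave stalls even at a fixed gap if $L$ is a large enough exponential in $M$. The law is heuristic, but it is supported by simulations, was refined in [3], and has the same square-root scale as the law for uncoupled ensembles [4]. For long streams, known bits are inserted periodically to restart the wave [5]. The limiting erasure curve for fixed $M$ and $L\to\infty$ was posed as an open problem in [6].

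Coupling in several dimensions was introduced in [7]. Kasai [8] recently proved that a bounded shortened region then suffices for threshold saturation. His theorem concerns density evolution, in which $M\to\infty$ first, and gives no rate in $M$.

We show that in dimension $d\ge2$ the scale in (1) can be beaten by a power of $M$, uniformly in the size of the code. Put

$$\alpha=2/3\ \text{ if } d=2,\qquad \alpha=1\ \text{ if } d\ge3 .$$

For the regular ensemble with Gaussian window defined in Section II, we prove that the BP and MAP bit erasure probabilities both jump within a distance $M^{-\alpha}\log^CM$ of the Maxwell threshold $\epsilon^*$. This is the number listed as the MAP threshold in [2]; for $(l,r)=(3,6)$ it is about $0.48815$. The result holds for all $L\ge M^7$ if one ball is shortened, and for all $L\ge\exp(M^{7d})$ if nothing is shortened. In particular, it locates the jump of the limiting curve of [6] for these ensembles. The gain is measured in terms of $M$, not of the total block length, so there is no conflict with the square-root converse for block codes.

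The exponents have a simple explanation. In the plane, the decoding wave is a curve. Along $\ell$ positions its fluctuations average to $(M\ell)^{-1/2}$, and bending it by one position costs $\ell^{-2}$. The two balance at $M^{-2/3}$. This is the collective pinning estimate of Larkin and Ovchinnikov [9].

The difficulty in making it rigorous is that the decoder selects where it stops, so the fluctuations it sees at the end are not independent. Our main tool resolves this. We show that the final state of the peeling decoder [10] obeys density evolution with randomly perturbed transfer functions. The perturbations are Lipschitz in their argument, and for each fixed argument they are martingales.

The remaining ingredients are adapted from earlier work. Describing peeling by clocks is in the spirit of [11]. Writing the noise as a divergence is the flux corrector of homogenization theory, see [12]. Our barriers follow Fife and McLeod [13], the passage from planes to balls is as in [8], and the converse uses the counting argument of [14].

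Section II defines the ensemble. Section III describes the decoder and its expected evolution, and Section IV the fluctuations. Section V shows that the wave advances. The scaling law is stated and proved in Section VI, and Section VII lists open questions.

## II. Construction of the Code Ensemble

Fix $d\ge2$ and $r>l\ge3$. Logarithms are natural and $M$ is large. Constants $c,C>0$ depend only on $(d,l,r)$ and may change from line to line. We write $\tilde O(x)$ for a quantity bounded in absolute value by $x\log^CM$.

Let $w=\lceil\log M\rceil$. The $L^d$ *positions* are the points of $w^{-1}\mathbb Z^d$ modulo $L/w$, so that distances are measured in window widths. A *type* is an ordered tuple $\tau=(u_1,\dots,u_l)$ of points of $w^{-1}\mathbb Z^d$, up to a common translation by a period of the torus. With $K$ the standard Gaussian density on $\mathbb R^d$, let

$$\pi_\tau=w^{-d(l-1)}\int\prod_{i=1}^lK(x-u_i)\,dx,\qquad m_\tau=r\lfloor M\pi_\tau/r\rfloor .$$

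A code is generated in two steps.

1. For every type $\tau$, create $m_\tau$ variable nodes. Each sends one edge to each of $u_1,\dots,u_l$.
2. Every position now has the same number $m$ of edges, a multiple of $r$. Place $m/r$ check nodes of degree $r$ there. Match edges to check sockets uniformly at random, independently at different positions.

The ensemble of [2] has the same form, with $d=1$ and types $(v,\dots,v+l-1)$.

We call this the *unterminated* ensemble. In the *seeded* ensemble, all variables with an edge within distance $M^6/w$ of the origin are shortened, that is, fixed to zero and known to the decoder. They form a fraction $O((M^6/L)^d)$ of the code. We denote by $P_{\rm BP}(\epsilon)$ and $P_{\rm MAP}(\epsilon)$ the expected fractions of variables left undetermined on the BEC$(\epsilon)$.

### A. Ensemble properties

For a bounded array $W$ on $w^{-1}\mathbb Z^d$, let $[W]$ be the measure with mass $w^{-d}W_u$ at $u$. Call a function on $\mathbb R^d$ *analytic* if it extends holomorphically to $|\mathrm{Im}\,x|\le1$ and is $O(1)$ there. Gaussian convolutions of bounded functions, their derivatives, and polynomials in these are analytic. For analytic $\varphi$, Poisson summation and a shift of the contour give

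$$K*[\varphi]=K*\varphi+O(e^{-2\pi w})=K*\varphi+O(M^{-6}).\tag{2}$$

Taking $\varphi=1$ gives $\sum_{\tau:u_1=u}\pi_\tau=1+O(M^{-6})$. Since $\pi_\tau\le C\exp(-c\,\mathrm{diam}(\tau)^2)$, the following properties hold.

I) Types with $m_\tau>0$ have diameter at most $\rho=O(\sqrt{\log M})$. Only $\tilde O(1)$ of them contain a given position.

II) We have $m=lM+\tilde O(1)$ and $\sum_{\tau:u_1=u}|lm_\tau/m-\pi_\tau|=\tilde O(1/M)$. In particular, only $\tilde O(M)$ variables lie within the reach of a check.

III) The unterminated code is $(l,r)$-regular, with design rate $1-l/r$.

## III. Peeling Decoding and Expected Graph Evolution

### A. Description of the decoder by clocks

We first reveal the erasure indicators, one at a time. We then reveal the matchings by steps of two kinds. Let $N_u$ be the number of unrevealed edges at $u$, which is also the number of free sockets.

- A *hit* at $u$ takes an edge of a known variable and reveals its socket, which is uniform among the $N_u$ free sockets.
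- A *pick* at $u$ takes a socket that is the only free one in its check and reveals its edge, which is uniform among the $N_u$ unrevealed edges. The variable owning this edge becomes known.

All unrevealed edges of known variables are hit before the next pick. Choices are made by a fixed rule. When no pick is possible, the unknown variables are those left by BP.

Give each position two *clocks* $y_u$ and $z_u$, initially $1$. A pick at $u$ multiplies $y_u$ by $1-1/N_u$, and a hit does the same to $z_u$. Here $N_u$ is the value before the step. At all times,

$$N_u=m\,y_uz_u.\tag{3}$$

We follow two families of *counts*. Let $V_\tau$ be the number of unknown variables of type $\tau$. For $2\le i\le r$, let $Q_{i,u}$ be the number of $i$-sets of free sockets at $u$ that lie in a common check. The counts *at* $u$ are the $Q_{i,u}$ and the $V_\tau$ with $u\in\tau$. Their *nominal values* are

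$$P_\tau(y)=\epsilon m_\tau\prod_{i=1}^ly_{u_i},\qquad P_i(z_u)=\frac mr\binom ri z_u^i .$$

A shortened type has nominal value $0$.

The count $V_\tau$ is affected only by picks at positions $u\in\tau$, and $Q_{i,u}$ only by hits at $u$. At such a step, a count $X$ and its nominal value $x$ change to $X'$ and $x'$, where

$$\mathbb E[X'\mid\text{past}]=X(1-j/N_u),\qquad x'=x(1-1/N_u)^j.\tag{4}$$

For $V_\tau$, the integer $j$ is the multiplicity $j_{\tau u}$ of $u$ in $\tau$. For $Q_{i,u}$, it is $i$.

With $Q_{1,u}=N_u$, the number of degree-one checks at $u$ is $\sum_{i\ge1}(-1)^{i-1}iQ_{i,u}$. Hence, when decoding ends,

$$N_u=\sum_\tau j_{\tau u}V_\tau=\sum_{i\ge2}(-1)^i\,i\,Q_{i,u}.\tag{5}$$

### B. Expected evolution

Let $g(z)=1-(1-z)^{r-1}$. For an array with $|W|\le2$, define

$$\zeta_u(W)=\frac{\epsilon l}{m}\sum_{\tau:u_1=u}m_\tau\prod_{i\ge2}W_{u_i}
=\epsilon\,K*(K*[W])^{l-1}(u)+\tilde O(1/M),\tag{6}$$

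where the second equality is Property II). With nominal values in place of the counts, the two sums in (5) equal $my_u\zeta_u(y)$ and $mz_ug(z_u)$. By (3), this gives the density evolution equations $z_u=\zeta_u(y)$ and $y_u=g(z_u)$.

On constant arrays, density evolution is the map $y\mapsto g(\epsilon y^{l-1})$. Its potential is $U(y,\epsilon y^{l-1})$, where

$$U(y,z)=\Big(1-\frac1l\Big)yz-z+\frac{1-(1-z)^r}{r}.\tag{7}$$

The *Maxwell threshold* $\epsilon^*$ is the unique $\epsilon$ above the uncoupled BP threshold at which the potential vanishes at the largest fixed point. We call that fixed point $y^*$. At $\epsilon^*$ the map has exactly one fixed point in $(0,y^*)$, we have $y^*<1$, and the slope at $y^*$ is less than $1$. These facts are standard [1], [15].

### C. The stationary wave

Let $K_1$ be the standard Gaussian density on $\mathbb R$. The next lemma is proved in Appendix A.

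**Lemma 1.** There is a function $Y$ with $Y'>0$, $Y(-\infty)=0$ and $Y(\infty)=y^*$ such that

$$Y=g(Z),\qquad Z=\epsilon^*K_1*(K_1*Y)^{l-1}.$$

Put $b=\epsilon^*(l-1)(K_1*Y)^{l-2}$, $A\varphi=g'(Z)\,K_1*(b\,K_1*\varphi)$ and $\omega=Z'/\int Z'Y'$. Then:

(a) $AY'=Y'$ and $\omega A=\omega$. Both $A1$ and $Y'$ tend to $0$ at $-\infty$, and $A1\le\theta+C_1Y'$ for constants $\theta\in(0,1)$ and $C_1$.

(b) If $\int\omega\varphi=0$, then $\|A^j\varphi\|_\infty\le Ce^{-cj}\|\varphi\|_\infty$.

(c) For $a\ge M^{-10}$, the logarithms of $Y+a$, $Z+a$ and $\omega+a$ are $O(\sqrt{\log M})$-Lipschitz. The suprema of $\omega+|\omega'|$ over the intervals $[i,i+1]$, $i\in\mathbb Z$, are summable.

## IV. Fluctuations around the Expected Evolution

From now on, let

$$\sigma=M^{-1/2},\qquad \lambda=M^{-\alpha/2}\log^BM,\qquad |\epsilon-\epsilon^*|\le\lambda,$$

where $B$ is a large constant. The exponents hidden in $\tilde O$ will not depend on $B$. Thus every term $\tilde O(\sigma)$ below is $o(\lambda)$.

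### A. A martingale representation of the final state

Fix a count $X$. At a step $t$ that affects it, let $\delta_t=X'-\mathbb E[X'\mid\text{past}]$, and let $x_t$ be the nominal value after the step. Note that $x_t$ is known before the step. For an unshortened type we include the channel steps, with $\delta_t=\mathbf 1\{\text{erased}\}-\epsilon$ and $x_t=\epsilon m_\tau$.

If $X>2x+\log^6M$ at some time after the channel steps, we *freeze* the count by setting all later $\delta_t$ to zero. For $P\ge0$, define

$$\xi_X(P)=\sum_t\delta_t\min\{1,P/x_t\}.\tag{8}$$

Steps with $x_t=0$ have $\delta_t=0$ and are omitted. For fixed $P$, this is the final value of a martingale.

A martingale starting at zero has *size* $a$ if, surely, its jumps are at most $a$ in absolute value and its conditional variances sum to at most $a^2$.

**Lemma 2.** (a) For $0\le P'<P$, the martingale $\xi_X(P)-\xi_X(P')$ has size

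$$a(P,P')=C(1-P'/P)\sqrt{P+\log^7M}.$$

(b) Call $X$ *regular* if

$$|\xi_X(P)-\xi_X(P')|\le a(P,P')\log^2M+1\quad\text{for all }0\le P'<P\le M^2.\tag{9}$$

If $X$ is regular, its final value and final nominal value satisfy

$$X=x+\xi_X(x)+O(\log M).\tag{10}$$

Moreover, for $0\le P'\le P\le M^2$,

$$P'+\xi_X(P')\le P+\xi_X(P)+\tilde O(1).\tag{11}$$

Both parts also hold if the decoder follows a rule that stops early.

*Proof.* Consider a step with $N_u=N$, before freezing. We have $X=O(N)$, and $X$ changes by $O(1)$ with probability $O(X/N)$. So $|\delta_t|=O(1)$, and its conditional variance is $O((x+\log^6M)/N)$.

If $N=1$, then $\delta_t=0$. Otherwise (4) gives $x_t\ge2^{-r}x$ and $x/N\le x-x_t$. The terms $1/N$ sum to $O(\log M)$. The conditional variances in (8) therefore sum to at most

$$C\int_0^\infty\min\{1,P/x\}^2dx+C\log^7M=O(P+\log^7M),$$

plus at most $P$ from the channel steps. Part (a) follows because

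$$0\le\min\{1,P/x\}-\min\{1,P'/x\}\le(1-P'/P)\min\{1,P/x\}.$$

Until freezing, (4) gives

$$X'-x'=(1-1/N)^j(X-x)+\delta_t+O(1/N).$$

Unrolling this yields $X-x=\sum_t\delta_t\,x/x_t+O(\log M)$. Since $x\le x_t$, this is (10), at the freezing time or at the end, whichever comes first. At a freezing time, (9) with $P'=0$ would give $X-x\le x+\log^6M$, which is false. So a regular count is never frozen.

Finally, if $P\ge\log^7M$, the right side of (9) is at most $P-P'+1$. If $P<\log^7M$, all terms in (11) are $\tilde O(1)$. ∎

Inequality (11) lets us evaluate the noise at an upper bound of our choice, instead of at the state chosen by the decoder.

### B. Density evolution with noise

Until Section VI-B, clocks denote final values. Let $\hat y_u=y_u$ if $z_u\ge\sigma$, and $\hat y_u=0$ otherwise. Define

$$\Xi_u(W)=\sum_\tau j_{\tau u}\,\xi_{V_\tau}(P_\tau(W)),\qquad
\Theta_u(z)=\sum_{i\ge2}(-1)^i\,i\,\xi_{Q_{i,u}}(P_i(z)).$$

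A *frame* consists of a position $x_0$ and a unit vector $e$. It gives coordinates $x=(x_\parallel,x_\perp)\in\mathbb R\times\mathbb R^{d-1}$, with origin $x_0$ and first axis $e$. For a plane wave located at $s$, put

$$\bar Y_u=Y(u_\parallel-s)+\lambda,\qquad \bar Z_u=Z(u_\parallel-s)+\lambda,$$

$$n_u^s=\frac1m\left(g'(\bar Z_u)\frac{\Xi_u(\bar Y)}{\bar Y_u}+\frac{\Theta_u(\bar Z_u)}{\bar Z_u}\right).\tag{12}$$

Note that $\bar Z_u\asymp\bar Y_u$. We also have

$$P_\tau(\bar Y)\le CM\min_i\bar Y_{u_i}^2.\tag{13}$$

Indeed, this is clear if two of the $l$ values of $Y$ are at most $\lambda$. Otherwise, let $u_i$ attain the minimum. At the other entries $\bar Y\le2Y$, so $P_\tau(\bar Y)\le CM\bar Y_{u_i}\zeta_{u_i}(Y)$. By (2) and (6), $\zeta_{u_i}(Y)\le C\bar Y_{u_i}$.

Call a number $W_v$ *close* at $v$ if $W_v\ge\bar Y_v/4$ and $|W_v-\bar Y_v|\le C_0\lambda$. Here $C_0$ is any fixed constant.

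**Lemma 3.** Suppose that all counts at positions within distance $\rho$ of $u$ are regular.

(a) We have $\hat y_u\le g(\zeta_u(\hat y))+\tilde O(\sigma)$.

(b) Suppose also that $W\ge\hat y$ and $W$ is close at all these positions, and that $\hat y_u$ is close at $u$. Then

$$\hat y_u\le g(\zeta_u(W))+n_u^s+\frac{\lambda^2}{2\bar Y_u}.$$

*Proof.* At each position $v$ under consideration, (3), (5) and (10) give

$$N_v=my_vz_v=mz_vg(z_v)+\Theta_v(z_v)+\tilde O(1),\tag{14}$$

and (9) gives $\Theta_v(z)=\tilde O(\sqrt Mz+1)$. Hence $N_v=\tilde O(1)$ if $z_v<\sigma$, and $y_v=g(z_v)+\tilde O(\sigma)$ otherwise.

Take $W=\hat y$ in part (a). Every type containing $u$ satisfies

$$V_\tau\le P_\tau(W)+\xi_{V_\tau}(P_\tau(W))+\tilde O(1).\tag{15}$$

If $\hat y=y$ on $\tau$, this follows from (10) and (11). Otherwise $V_\tau\le N_v=\tilde O(1)$ for some $v\in\tau$, and we use (11) with $P'=0$.

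We may assume $\hat y_u=y_u\ge\sigma$ and $z_u\ge\sigma$. We may also lower $W_u$ to $y_u$. Summing (15) and using (3), we obtain

$$z_u\le\zeta_u(W)+\frac{\Xi_u(W)+\tilde O(1)}{my_u}.\tag{16}$$

For (a), there is nothing to prove if $\zeta_u(W)\ge y_u$, since $g(z)\ge z$. Otherwise each $P_\tau(W)$ is at most $my_u^2$. The last term of (16) is then $\tilde O(\sigma)$, and (a) follows.

For (b), closeness shows that $P_\tau(W)$ and $P_\tau(\bar Y)$ are comparable, with relative difference $O(\lambda/\min_i\bar Y_{u_i})$. By (9) and (13),

$$\Xi_u(W)-\Xi_u(\bar Y)=\tilde O(\sqrt M\lambda),\qquad \Xi_u(\bar Y)=\tilde O(\sqrt M\,\bar Y_u).$$

Since $y_u=g(z_u)+\tilde O(\sigma)$ is close, we have $z_u\asymp\bar Z_u$ and $z_u-\bar Z_u=O(\lambda)$. So the same two estimates hold for $\Theta_u(z_u)-\Theta_u(\bar Z_u)$ and $\Theta_u(\bar Z_u)$. Equations (16) and (14) become

$$z_u\le\zeta_u(W)+\frac{\Xi_u(\bar Y)}{m\bar Y_u}+\tilde O\Big(\frac{\sigma\lambda}{\bar Y_u}\Big),\qquad
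y_u=g(z_u)+\frac{\Theta_u(\bar Z_u)}{m\bar Z_u}+\tilde O\Big(\frac{\sigma\lambda}{\bar Y_u}\Big).$$

Insert the first relation into the second and expand $g$ at $\zeta_u(W)=\bar Z_u+O(\lambda)$. The total error is $\tilde O(\sigma\lambda/\bar Y_u)\le\lambda^2/(2\bar Y_u)$. ∎

### C. Averaging along the wave

Let $\mathcal B$ be the ball of radius $M^2$ about $x_0$. Let $\kappa_t$ be the heat kernel on $\mathbb R^{d-1}$, with variance $2t$ per coordinate, and let $J=M^\alpha$. Denote by $\mu^s$ the signed measure that places mass $w^{-d}\omega(u_\parallel-s)n_u^s$ at $u_\perp$ for each position $u\in\mathcal B$. This is the force of the noise on the wave. Its *flux* is

$$F^s=\int_{1/2}^J\nabla\kappa_t*\mu^s\,dt .$$

The heat equation gives

$$\kappa_1*\mu^s=\kappa_{J+1/2}*\mu^s-\nabla\cdot(\kappa_{1/2}*F^s).\tag{17}$$

Put $\lambda_0=\lambda/\log^3M$. Call the frame *quiet* if, for all $|s|,|s'|\le\log M$ and $u\in\mathcal B$,

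$$\begin{gathered}
|n_u^s|+\|F^s\|_\infty\le\lambda_0,\qquad \|\kappa_{J+1/2}*\mu^s\|_\infty\le\lambda^2,\\
|n_u^s-n_u^{s'}|+\|F^s-F^{s'}\|_\infty\le\lambda_0|s-s'|+M^{-5}.
\end{gathered}\tag{18}$$

Assume $L\ge M^7$ and let $R=M^5$. Divide the torus into equal cubes, called *cells*, of side between $R$ and $2R$. A cell with center $o$ is *good* if both of the following hold, and *bad* otherwise:

- all counts at positions within distance $4dR$ of $o$ are regular;
- for every position $x_0\ne o$ within distance $3dR$ of $o$, the frame at $x_0$ pointing away from $o$ is quiet.

**Lemma 4.** If $B$ is large enough, any $k$ given cells are all bad with probability at most $\exp(-ck\log^2M)$.

The proof is in Appendix B. It is there that the value of $\alpha$ is determined.

## V. Motion of the Decoding Wave

The noise at one position is of order $\sigma$, much larger than the gap $\lambda^2$. By (17), however, most of its force is a divergence. We show that a divergence only bends the wave, and slows it down only at second order.

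**Proposition 1.** Let $\epsilon=\epsilon^*-\lambda^2\log^4M$, and let $\eta>0$ be a sufficiently small constant. Suppose that a frame is quiet and that all counts at positions of $\mathcal B$ are regular. If $\hat y_u\le\eta$ for all $u\in\mathcal B$ with $u_\parallel\le-2$, then $\hat y_{x_0}\le\eta$.

*Proof.* We repeatedly improve an upper bound on $\hat y$ by means of Lemma 3. Each improvement is valid on a ball whose radius is smaller by $\rho$. There are $O(M)$ improvements, so these balls always contain $x_0$.

*Step 1: a coarse bound.* A bounded number of applications of Lemma 3(a), starting from $\hat y\le1$, gives $\hat y\le y^*+\eta/2$. Hence $\hat y_u\le Y(u_\parallel+s)+\eta$ for some constant $s$.

Suppose that $\hat y_u\le Y(u_\parallel+s)+q$ with $0<q\le\eta$. Lemma 3(a), together with (2), (6) and Lemma 1(a), improves this to

$$\hat y_u\le(Y+qA1)(u_\parallel+s)+O(q^2)+\tilde O(\sigma)
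\le Y(u_\parallel+s+C_1q)+\tfrac{1+\theta}2q+\tilde O(\sigma).$$

After $O(\log M)$ repetitions we have, for a constant $C_2$,

$$\hat y_u\le Y(u_\parallel+C_2)+\lambda.\tag{19}$$

*Step 2: the deformation of the wave.* Let $f_u^s=n_u^s+\lambda^2/\bar Y_u$ for $u\in\mathcal B$, and $f_u^s=0$ elsewhere on $w^{-1}\mathbb Z^d$. Unless an argument is shown, $Y,Z,b,\omega$ and $A1$ are now evaluated at $x_\parallel-s$. The linearization of density evolution at the plane wave is

$$\mathcal A^s\varphi=g'(Z)\,K*(b\,K*\varphi).$$

Because $K$ is Gaussian, $\mathcal A^s$ acts as $A$ in $x_\parallel$ and as convolution with $\kappa_1$ in $x_\perp$. Using $\omega A=\omega$, define

$$p^s(x_\perp)=\int\omega\,\mathcal A^s[f^s]\,dx_\parallel
=w^{-d}\sum_u\omega(u_\parallel-s)f_u^s\,\kappa_1(x_\perp-u_\perp).$$

By Lemma 1(c), $\omega+M^{-10}$ and $Y+\lambda$ vary by bounded factors over distances $O(1/w)$. Also $\omega\le CY'$. So the terms $\lambda^2/\bar Y_u$ contribute at most

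$$C\lambda^2\int_{-2M^2}^{2M^2}\frac{Y'(t)+M^{-10}}{Y(t)+\lambda}\,dt=O(\lambda^2\log M)$$

to $p^s$. With (17) and (18), this gives

$$p^s=-\nabla\cdot(\kappa_{1/2}*F^s)+O(\lambda^2\log M).\tag{20}$$

For each $x_\perp$, the function $\mathcal A^s[f^s]-Y'p^s$ has zero integral against $\omega$. By Lemma 1(b), the series

$$\Psi^s=\sum_{j\ge0}(\mathcal A^s)^j\big(\mathcal A^s[f^s]-Y'p^s\big)$$

converges uniformly and is $O(\lambda)$. It satisfies

$$\Psi^s=\mathcal A^s\Psi^s+\mathcal A^s[f^s]-Y'p^s.\tag{21}$$

This equation shows that $\Psi^s$ is analytic, that $\nabla\Psi^s=O(\lambda)$, and that

$$|\Psi^s|\le C\lambda(A1+Y')=o(Y+\lambda)\tag{22}$$

uniformly. The last estimate is clear where $Y\ge\sqrt\lambda$, and follows from Lemma 1(a) elsewhere.

We also have

$$\|f^s-f^{s'}\|_\infty+\|\Psi^s-\Psi^{s'}\|_\infty\le C\lambda\sqrt{\log M}\,|s-s'|+CM^{-5}.\tag{23}$$

For $f$, this follows from (18) and Lemma 1(c). For $\Psi$, note that $\Psi^s(\cdot+se)$ is a fixed bounded linear operator applied to $(K*[f^s])(\cdot+se)$, and that both $K*[f^s]$ and $\Psi^s$ have gradient $O(\lambda)$.

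*Step 3: the location of the wave.* Let $q_k=C_3\lambda\theta^k$ and $T=\lceil C_4\lambda^{-2}\rceil$, where $C_3$ and $C_4$ are large constants. Define functions on $\mathbb R^{d-1}$ by $h_0=-C_2$ and

$$h_{k+1}=\kappa_1*h_k+\nabla\cdot(\kappa_{1/2}*F_k)+\lambda^2-C_1q_k,\qquad
F_k(x_\perp)=F^{h_k(x_\perp)}(x_\perp).$$

Then

$$h_k=-C_2+k\lambda^2-C_1\sum_{j<k}q_j+\sum_{j<k}\nabla\cdot(\kappa_{j+1/2}*F_{k-1-j}).$$

We have $\|\nabla\kappa_t\|_1=O(t^{-1/2})$ and $\|\nabla^2\kappa_t\|_1=O(1/t)$. By induction and (18), for $k\le T$,

$$h_k=-C_2+k\lambda^2+o(1),\qquad \|\nabla h_k\|_\infty\le C\lambda_0\log M\le\frac{\lambda}{\log M}.\tag{24}$$

In particular, $h_k$ stays in the range covered by (18). Moreover, $h_k$ is analytic and $h_{k+1}-h_k=O(\lambda)$.

Fix $x_\perp$ and let $s=h_k(x_\perp)$. By (18) and (24), replacing $F_k$ by $F^s$ changes $\nabla\cdot(\kappa_{1/2}*F_k)(x_\perp)$ by $O(\lambda^2)$. So (20) gives, at $x_\perp$,

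$$h_{k+1}=\kappa_1*h_k-p^s-C_1q_k+O(\lambda^2\log M).\tag{25}$$

*Step 4: comparison.* Define the barriers

$$W_k(u)=Y(u_\parallel-s)+f_u^s+\Psi^s(u)+q_k,\qquad\text{where } s=h_k(u_\perp).$$

We prove $\hat y\le W_k$ by induction on $k$. For $k=0$ this follows from (19) if $C_3$ is large.

Assume the bound for $k$. Fix a position $u$, and fix $s=h_k(u_\perp)$. Since $Y+\lambda^2/(Y+\lambda)\ge(Y+\lambda)/2$, estimates (18), (22) and (24) show that $W_k$ is close at every position within distance $\rho$ of $u$. They also show that $W_{k+1}$ is close at $u$.

Suppose that $\hat y_u>W_{k+1}(u)$. Then $\hat y_u$ lies between two close values and is itself close. Lemma 3(b) yields

$$\hat y_u\le g(\zeta_u(W_k))+f_u^s-\frac{\lambda^2}{2\bar Y_u}.\tag{26}$$

By (23) and (24), at every lattice point $v$,

$$W_k(v)=Y-Y'\cdot\big(h_k(v_\perp)-s\big)+f_v^s+\Psi^s(v)+q_k+O\big(\lambda^2(1+|v-u|^2)\big).$$

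Insert this into (6). Equation (2) applies to all displayed terms except $f^s$ and the error. Lowering the channel parameter from $\epsilon^*$ to $\epsilon$ lowers $g(\zeta_u(W_k))$ by at least $c(\epsilon^*-\epsilon)\bar Y_u-O(\lambda^2)$. Expanding to first order, and using $AY'=Y'$ and (21), we find

$$g(\zeta_u(W_k))\le Y-Y'\cdot(\kappa_1*h_k-h_k-p^s)+\Psi^s+q_kA1-c(\epsilon^*-\epsilon)\bar Y_u+O(\lambda^2),$$

with all functions evaluated at $u$. On the other hand, (23) and (25) give

$$W_{k+1}(u)=Y-Y'\cdot(\kappa_1*h_k-h_k-p^s)+f_u^s+\Psi^s+q_k(\theta+C_1Y')+O(\lambda^2\log M).$$

Combining these with (26) and $A1\le\theta+C_1Y'$, we obtain

$$\hat y_u-W_{k+1}(u)\le C\lambda^2\log M-c\lambda^2(\log^4M)\,\bar Y_u-\frac{\lambda^2}{2\bar Y_u}.$$

By the arithmetic-geometric mean inequality, the two subtracted terms add up to at least $c\lambda^2\log^2M$. The right side is therefore negative, a contradiction. This completes the induction.

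Finally, (24) gives $\hat y_{x_0}\le W_T(x_0)\le Y(C_2+1-C_4)+O(\lambda)$. This is at most $\eta$ if $C_4$ is large. ∎

## VI. The Scaling Law

**Theorem 1.** Fix $d\ge2$ and $r>l\ge3$. Let $\alpha=2/3$ if $d=2$ and $\alpha=1$ if $d\ge3$. Consider the ensemble of Section II on the BEC, either seeded with $L\ge M^7$ or unterminated with $L\ge\exp(M^{7d})$. There is a constant $C$ such that, for all large $M$ and uniformly in $L$,

$$P_{\rm BP}(\epsilon)\le\frac{\log^CM}{M}\qquad\text{if }\ \epsilon\le\epsilon^*-M^{-\alpha}\log^CM,\tag{27}$$

$$P_{\rm BP}(\epsilon)\ge P_{\rm MAP}(\epsilon)\ge\epsilon^*(y^*)^l-o(1)\qquad\text{if }\ \epsilon\ge\epsilon^*+M^{-\alpha}\log^CM.\tag{28}$$

Here $o(1)$ refers to $M\to\infty$.

Both error probabilities increase with $\epsilon$, so it suffices to treat one value of $\epsilon$ on each side.

### A. Below the threshold

Consider first the seeded ensemble at $\epsilon_1=\epsilon^*-\lambda^2\log^4M$. Take $\eta$ as in Proposition 1, and so small that $g(y^{l-1})\le y/2$ on $[0,\eta]$. Call a cell *cleared* if $\hat y\le\eta$ within distance $2dR$ of its center. The cell containing the origin is cleared, because $z_u=0$ inside the seed.

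*A good cleared cell clears its neighbors.* Let $o$ be its center. Suppose that $\hat y\le\eta$ within distance $R'$ of $o$, where $2dR\le R'\le3dR-1$. Take a position $x_0$ with $R'<|x_0-o|\le R'+1$, and the frame pointing away from $o$. Every $u\in\mathcal B$ with $u_\parallel\le-2$ satisfies

$$|u-o|^2\le(R'-1)^2+M^4\le R'^2 .$$

So Proposition 1 gives $\hat y_{x_0}\le\eta$. The radius therefore grows to $3dR$, which clears all cells that share a face with the given one.

*A good cleared cell is almost decoded.* Applying Lemma 3(a) $O(\log M)$ times gives $\hat y=\tilde O(\sigma)$ within distance $\rho$ of the cell. Then (15) with $W=\hat y$, together with (9), gives $N_u=\tilde O(1)$ at every position of the cell.

*Most cells are good and cleared.* View the torus as a cube of $n^d$ cells, and fix a target cell. Suppose that no path of good cells joins it to the cell of the origin. We use the standard fact that in a cube, the outer boundary of a connected set, as seen from a vertex outside it, is connected when diagonal steps are allowed [16]. It gives a diagonally connected set $S$ of bad cells that meets every path between the two cells. If one of the two cells is bad, we take that cell alone as $S$.

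Let $k=|S|$. Then $S$ lies in a box of side at most $k$. If $k<n$, the complement of this box is connected because $d\ge2$, so the box contains one of the two cells. Thus, whatever the value of $k$, the set $S$ lies within $k$ cells of one of them in each coordinate. There are at most $C^k$ such sets. By Lemma 4, the probability that one of them is bad throughout is at most

$$\sum_{k\ge1}C^ke^{-ck\log^2M}=o(1/M).$$

Hence $\mathbb E N_u=\tilde O(1)$ at every position. This proves (27) for the seeded ensemble.

For the unterminated ensemble, realize the BEC$(\epsilon_1(1-1/M))$ as a BEC$(\epsilon_1)$ helped by an independent genie that reveals each bit with probability $1/M$. A translate of the seed has $O(M^{6d+1})$ variables, and there are at least $L/M^7$ disjoint translates. Since $L\ge\exp(M^{7d})$ and $7d\ge6d+2$, the genie reveals one of them entirely with probability at least $1-e^{-M}$.

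Condition on the genie's choices and discard all its other help. By translation invariance, what remains is the seeded ensemble at $\epsilon_1$. So in both ensembles

$$P_{\rm BP}(\epsilon^*-2\lambda^2\log^4M)=\tilde O(1/M),\tag{29}$$

which proves (27). ∎

### B. Above the threshold

Let $\Delta=\lambda^2\log^5M$, $\epsilon=\epsilon^*+\Delta$, $y_+=y^*+\lambda$ and $z_+=\epsilon y_+^{l-1}$. Run the decoder, but allow a pick at $u$ only if it leaves $y_u\ge y_+$. Stop when no pick is allowed.

Fix a position $u$ at distance more than $2M$ from the seed, if there is one. This excludes a fraction $O(M^{-2})$ of the positions. By Lemma 2(a) and the tests of Appendix B, all counts within distance $M$ of $u$ are regular, except with probability $e^{-c\log^2M}$. Assume that they are.

At positions $v$ near $u$, (3) and (10) give $z_v=\zeta_v(y)+\tilde O(\sigma)$, and hence $N_v\ge cM$. If $y_v>y_++C/M$, no degree-one check remains at $v$, so (14) holds there. Thus

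$$y_v\le\max\{y_++C/M,\ g(\zeta_v(y))+\tilde O(\sigma)\}.$$

On $[y^*,1]$ we have $g(\epsilon y^{l-1})-y^*\le(1-c)(y-y^*)+O(\Delta)$. Also $\Delta+\tilde O(\sigma)=o(\lambda)$. After $O(\log M)$ iterations, we conclude that $y_v=y_++O(1/M)$ within distance $\rho$ of $u$.

Now (9) and (10) give

$$z_u=z_++\frac{\Xi_u(y_+)}{my_+}+\tilde O(1/M),\qquad
Q_{i,u}=P_i(z_u)+\xi_{Q_{i,u}}(P_i(z_+))+\tilde O(1),$$

where $z_u-z_+=\tilde O(\sigma)$. The number of checks at $u$ with a free socket is $D_u=\sum_{i\ge1}(-1)^{i-1}Q_{i,u}$. Using (7) and expanding in $z_u-z_+$, we get

$$D_u-N_u/l=mU(y_+,z_+)+\mathcal M_u+\tilde O(1).$$

Here $\mathcal M_u$ is a deterministic linear combination of the martingales (8) at deterministic arguments. It has mean zero and is surely bounded by a power of $M$. The exceptional event is negligible, and so

$$\mathbb E[D_u-N_u/l]=mU(y_+,z_+)+\tilde O(1).$$

At $(y^*,\epsilon^*)$, the function $U(y,\epsilon y^{l-1})$ and its derivative in $y$ vanish, and its derivative in $\epsilon$ is $-(y^*)^l/l$. Therefore $U(y_+,z_+)=-\Delta(y^*)^l/l+O(\lambda^2)$.

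Let $H(\epsilon)$ be the expected conditional entropy of the codeword given the channel output, in bits per variable. The residual linear system has $\sum_uN_u/l$ unknowns and $\sum_uD_u$ equations. Hence

$$H(\epsilon^*+\Delta)\ge\Delta(y^*)^l-O(\lambda^2).$$

On the other hand, $H\le P_{\rm BP}$, so (29) gives $H(\epsilon^*-2\lambda^2\log^4M)=o(\Delta)$.

On the BEC, $H'(\epsilon)=P_{\rm MAP}(\epsilon)/\epsilon$. This is the average probability that a transmitted bit is not determined by the other outputs, and it is nondecreasing in $\epsilon$ [15, Ch. 3]. Consequently

$$\frac{P_{\rm MAP}(\epsilon^*+\Delta)}{\epsilon^*+\Delta}\ge\frac{\Delta(y^*)^l-o(\Delta)}{\Delta+2\lambda^2\log^4M}=(y^*)^l-o(1).$$

This proves (28). ∎

## VII. Conclusions and Future Work

For the ensembles considered here, the waterfall has width $\tilde O(M^{-2/3})$ in the plane and $\tilde O(1/M)$ in higher dimensions, however large the torus is. Replacing BP by MAP decoding can move it by no more than this width. The dimension enters twice: fluctuations average out along the wave, and the wave passes around the rare regions where they do not.

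Several questions remain open. We have not proved that the exponents are optimal, although the pinning heuristic suggests that $2/3$ is exact for $d=2$. The law (1) served only as a benchmark, and we prove nothing about chains. The powers of $\log M$ and the lower bounds on $L$ are not optimized, so the theorem gives no numerical prediction at practical lengths. The proof also uses the Gaussian window and the monotonicity of erasure decoding. It would be interesting to know whether the same exponents hold for other windows and for general symmetric channels.

## Appendix A: Properties of the Stationary Wave

We use the following case of the existence theorem of [17]. Let two nondecreasing scalar update functions have two fixed points of equal potential. Suppose that there are fixed points between them, all of strictly larger potential. Let the coupling kernel be an even, everywhere positive probability density of bounded variation. Then the coupled system on $\mathbb R$ has a nondecreasing stationary solution joining the two fixed points.

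The hypothesis holds at $\epsilon^*$ for the fixed points $0$ and $y^*$. Indeed, along $z=\epsilon^*y^{l-1}$ we have $dU=(y-g(z))\,dz$. So the potential increases from $0$ up to the single intermediate fixed point and then returns to $0$. This gives $Y$ and $Z$.

Since $K_1>0$ and $g'(Z)\ge c$, we have $Y'>0$. The function $Y'$ is integrable and has a bounded derivative, so it tends to $0$ at $\pm\infty$.

*Part (a).* Differentiating the fixed-point equation gives $AY'=Y'$. The operator $\varphi\mapsto K_1*(b\,K_1*\varphi)$ is symmetric and maps $Y'=g'(Z)Z'$ to $Z'$. Hence $\omega A=\omega$.

At $-\infty$, the function $A1$ tends to $0$ because $l\ge3$. At $+\infty$, it tends to the slope of the uncoupled map at $y^*$. Choose $\theta$ between this slope and $1$. Then $A1\le\theta$ outside a compact set, and on that set $Y'$ is bounded below.

*Part (b).* We use Harris' theorem in the form given in [18]. Suppose that a Markov kernel $\mathsf P$ satisfies $\mathsf PV\le\theta V+C$ with $\theta<1$ and $V\ge0$. Suppose also that, on each sublevel set of $V$, its transition measures dominate a common nonzero measure. Then $\mathsf P$ has a unique invariant law $\nu$, and $\mathsf P^j\phi\to\nu(\phi)$ geometrically in the norm $\sup|\phi|/(1+V)$, uniformly over $\phi$ of norm at most one.

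Take $\mathsf P\phi=A(Y'\phi)/Y'$ and $V=1/Y'$. The drift condition is part (a). The sublevel sets of $V$ are compact, and the kernel has a continuous positive density. The invariant law has density $\omega Y'$. Since $V$ is bounded below, the conclusion for $\phi=\varphi/Y'$ is part (b).

*Part (c).* Each of $Z$ and $Z'$ has the form $\varphi=K_1*\psi$ with $\psi$ bounded and nonnegative. Splitting the convolution at distance $5\sqrt{\log M}$ gives

$$|\varphi'|\le5\sqrt{\log M}\,\varphi+O(M^{-10}).$$

Together with $Y\asymp Z$ and $Y'\asymp Z'$, this proves the Lipschitz bounds. For $Z'$, the function $\psi$ is also integrable. The summability statement then follows from the decay of $K_1$ and $K_1'$. ∎

## Appendix B: Probability of Bad Cells

*Sizes of the martingales.* By (12), $n_u^s$ is a combination of $\tilde O(1)$ martingales $\xi_X(P)$, with coefficients $O(1/(M\bar Y_u))$. By (13), their arguments satisfy $\sqrt P+1=O(\sqrt M\,\bar Y_u)$. So Lemma 2(a) shows that $n_u^s$ has size $\tilde O(\sigma)$.

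By Lemma 1(c), the logarithm of the absolute weight given to each increment $\delta_t$ is $O(\sqrt{\log M})$-Lipschitz in $s$. Hence $n_u^s-n_u^{s'}$ has size $\tilde O(\sigma|s-s'|)$.

A step changes $n_u^s$ at only $\tilde O(1)$ positions, and these are known before the step. By the Cauchy-Schwarz inequality, for deterministic coefficients $c_u$,

$$\sum_uc_un_u^s\quad\text{has size}\quad\tilde O\big(\sigma\|(c_u)\|_2\big).\tag{30}$$

The same holds for differences in $s$, with an extra factor $|s-s'|$.

The kernel that defines the flux satisfies

$$\Big|\int_{1/2}^J\nabla\kappa_t(x)\,dt\Big|\le C(1+|x|)^{2-d}e^{-|x|^2/(8J)},\qquad x\in\mathbb R^{d-1}.$$

The square of the right side, summed over unit cubes, is $O(\sqrt J)$ if $d=2$ and $O(\log J)$ if $d\ge3$. The corresponding sum for $\kappa_{J+1/2}$ is $O(J^{-(d-1)/2})$. The sum in the direction $e$ is bounded by Lemma 1(c). With $J=M^\alpha$, (30) gives the following sizes.

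| Martingale | $d=2$ | $d\ge3$ |
|---|---|---|
| a component of $F^s(x_\perp)$ | $\tilde O(\sigma J^{1/4})=\tilde O(M^{-1/3})$ | $\tilde O(M^{-1/2})$ |
| $\kappa_{J+1/2}*\mu^s(x_\perp)$ | $\tilde O(\sigma J^{-1/4})=\tilde O(M^{-2/3})$ | $\tilde O(M^{-1})$ |

In both cases the first row is $\tilde O(M^{-\alpha/2})$ and the second is $\tilde O(M^{-\alpha})$. Using also the bound on $\omega'$, the components of $F^s-F^{s'}$ have size $\tilde O(M^{-\alpha/2}|s-s'|)$.

*Tests.* A *test* is one of the martingales appearing in (9) or (18), divided by its size. It fails if its final absolute value exceeds $\log^2M$.

Nonzero clocks are at least $1/m$, and only $M^{O(1)}$ steps affect a test. So all these martingales are surely $M^{O(1)}$-Lipschitz in the parameters $P,P',s,s',x_\perp$. Those depending on $x_\perp$ are negligible for $|x_\perp|>M^3$. It therefore suffices to take the parameters from a grid of mesh $M^{-C}$. In (9) we round $P$ down and $P'$ up, and pairs closer than the mesh need no test.

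This attaches $M^{O(1)}$ tests to each cell. If $B$ is large enough and all of them pass, the cell is good.

*Joint failure.* A centered variable $\delta$ with $|\delta|\le1$ satisfies $\mathbb Ee^\delta\le\exp(\mathbb E\delta^2)$. Consider $k'$ tests, no two of which can move at the same step. Any signed sum of them has jumps at most $1$ and total conditional variance at most $k'$, so its exponential moment is at most $e^{k'}$. Summing over the signs, the probability that all $k'$ tests fail is at most $(2e^{1-\log^2M})^{k'}$.

Among any $k$ cells, we can choose $k'\ge ck$ whose centers are more than $10dR$ apart. Tests attached to different chosen cells never move at the same step. A union bound over the choice of one failed test in each of these cells gives

$$\big(M^{O(1)}e^{-\log^2M}\big)^{k'}\le\exp(-ck\log^2M).$$

This proves Lemma 4. ∎
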